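# How Far the Free-Energy Dissimilarity Is a Squared Metric: A Sharp Threshold at $\sqrt{3k\log k}$ for Even Depths

Claude

*Autonomous unpublished manuscript*

## Abstract

Rola's EntroPath treats the free energy $D_k=-\log(A/\lambda_{\max})^k$, taken entrywise, as a squared distance, after flooring the kernel at a small value $e^{-c}$. The justification is a continuum limit. We determine how far $D_k$ is a squared metric on arbitrary finite weighted graphs. For even depths $k\to\infty$, the largest $c$ for which $\sqrt{\min(D_k,c)}$ obeys the triangle inequality on every connected undirected graph is $(1+o(1))\sqrt{3k\log k}$. The lower bound comes from entropy inequalities that bound the weight of shorter walks from below by the weight of longer ones. A cycle with three weakly attached vertices gives the matching upper bound. We also describe the geometry beyond the threshold. At every even depth, an explicit inverse binary-entropy transform of $D_k$ is a metric, and every finite metric space of diameter less than one is a limit of such metrics. With the floor $2^{-k}$, the worst factor by which the square root violates the triangle inequality tends to $\sqrt{\log 2/\log(27/16)}\approx1.151$ along even depths.

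## 1 Introduction

**Motivation.** EntroPath [1] assigns to two vertices of an affinity graph the free energy $D_k$ of the $k$-step paths between them, and uses $\sqrt{D_k}$ as an estimate of distance. Its main theorem states that a multiple of $D_k$ tends to squared geodesic distance, along suitable depths, when the graphs converge spectrally to a manifold. For a given finite graph, [1] asserts only symmetry and nonnegativity. The implementation also raises all kernel entries below $10^{-21}$ to that value, a step presented as purely numerical.

An arbitrary graph has no geodesic distance to recover. One can still ask whether $\sqrt{D_k}$ is a distance at all. Some floor is necessary, because vertices more than $k$ hops apart have infinite dissimilarity. It is less clear that a useful floor suffices. Concatenating paths gives
$$D_{2k}(i,l)\le D_k(i,j)+D_k(j,l),$$
with the wrong depth on the left. To return to depth $k$, one must show that a heavy ensemble of long paths forces a heavy ensemble of shorter paths. We prove this without curvature, degree or sampling assumptions, and precisely enough to locate the critical floor.

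**Contributions.**

- We show that, along even depths, the critical floor for the triangle inequality on all graphs is $\exp(-(1+o(1))\sqrt{3k\log k})$. The result consists of a lower bound on kernel entries and a matching example (Theorem 4.1).
- We prove a lower bound for the $(k-2)$-step kernel entry in terms of the $k$-step entry alone. It does not depend on the graph or its size (Proposition 3.3).
- We give a transform of $D_k$ that is a metric at every even depth, and show that its limits include all finite metrics of diameter less than one (Theorem 5.1).
- We compute the limiting worst-case violation of the triangle inequality, along even depths, for every floor $e^{-bk}$ with $b>0$ fixed (Corollary 5.2).

**Paper organisation.** Section 2 fixes notation, and Section 3 compares different depths. Section 4 states the threshold theorem, whose full proof is in Appendix A. Section 5 treats the geometry beyond the threshold. Section 6 discusses earlier work, and Section 7 concludes.

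## 2 Floored Free-Energy Dissimilarity

### 2.1 Setup and notation

A *graph* is a symmetric, nonnegative, irreducible matrix $A$ on a finite set of at least two vertices. Loops are allowed. Let $\lambda_{\max}$ and $\psi>0$ be its Perron eigenvalue and eigenvector, and put
$$
S=A/\lambda_{\max},\qquad T_{xy}=S_{xy}\psi_y/\psi_x,\qquad D_k(i,j)=-\log (S^k)_{ij}.
$$
The matrix $T$ is the maximum entropy random walk [2], and $\psi^2$ is stationary for it. The spectrum of $S$ lies in $[-1,1]$, so $D_k\in[0,\infty]$. When the pair $i,j$ is fixed, we write $p_k=(S^k)_{ij}$ and $D_k=-\log p_k$.

Let $\xi_t$ be simple random walk on $\mathbb Z$, started at $0$. Its rate function is
$$
I(v)=\tfrac12\big[(1+v)\log(1+v)+(1-v)\log(1-v)\big]=\sum_{m\ge1}\frac{v^{2m}}{2m(2m-1)},\tag{1}
$$
an increasing bijection from $[0,1]$ to $[0,\log2]$. Set $L(s,r)=sI(r/s)$ for $0\le r<s$, and $L(s,r)=\infty$ for $r\ge s$. Where $L$ is finite,
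$$
\partial_sL=\tfrac12\log\Big(1-\frac{r^2}{s^2}\Big),\qquad 
\partial_s^2L=\frac{r^2}{s(s^2-r^2)},\qquad 
\partial_rL=\operatorname{artanh}\frac rs.\tag{2}
$$
If $x\ge0$ has the parity of $t$ and $x/t$ is bounded away from $1$, Stirling's formula gives
$$
\mathbb P(\xi_t=x)\asymp t^{-1/2}e^{-L(t,x)}.\tag{3}
$$
To a parameter $\theta>0$ we associate
$$
v=\tanh\theta,\qquad q=e^{-z}=1/\cosh\theta,\qquad \kappa=\theta/(2v).
$$
These satisfy $q^2=1-v^2$, $I(v)+z=\theta v$ and $\kappa q^2\le\frac12$.

### 2.2 Definition and basic properties

**Definition 2.1 (Critical level).** For $c>0$, let $d_{k,c}(i,i)=0$ and
$$
d_{k,c}(i,j)=\sqrt{\min\{D_k(i,j),c\}}\qquad(i\ne j).
$$
Let $c_k$ be the supremum of those $c$ for which $d_{k,c}$ satisfies the triangle inequality on every graph.

Thus $d_{k,c}$ is the distance estimate of [1] with floor $e^{-c}$. Truncation preserves the triangle inequality, so every $c<c_k$ is admissible.

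For even $k$, the matrix $S^k$ is positive semidefinite with norm one. For $i\ne j$ this gives $4(S^k)_{ij}\le\langle e_i+e_j,S^k(e_i+e_j)\rangle\le2$, so
$$
D_k(i,j)\ge\log2\qquad(k\text{ even},\ i\neq j).\tag{4}
$$
The triangle inequality is therefore the only metric axiom in question.

**Remark 2.2 (Parity).** On the unweighted path with three vertices, $S^k=S$ for odd $k$. The three dissimilarities are $\frac12\log2$, $\frac12\log2$ and $\infty$. Hence $c_k\le2\log2$ for odd $k$, and the restriction to even depths is necessary.

## 3 Comparison Across Depths

### 3.1 A one-step entropy inequality

**Lemma 3.1 (Entropy against overlap).** *Let $F,B\ge0$ be random variables of mean one on a finite probability space. For every $\theta>0$,*
$$
\tfrac12\mathbb E[F\log F+B\log B]\ge I(v)+\kappa\big(q^2-\mathbb E[FB]\big).
$$

*Proof.* On $[0,\infty)^2$ consider
$$
G(x,y)=x\log x+y\log y+2\kappa xy-\mu(x+y).
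$$
Since $\log\frac{1+v}{1-v}=4\kappa v$, we can choose $\mu$ so that $(1+v,1-v)$ is a critical point. We claim that it is a global minimum.

The function $G$ tends to infinity at infinity and has inward derivative $-\infty$ on the boundary. Its minimum is therefore attained at an interior critical point. With $X=2\kappa x$ and $Y=2\kappa y$, the critical point equations are
$$\log X+Y=\log Y+X=\mu'$$
for a constant $\mu'$.

If $X>Y$, put $2\eta=X-Y=\log(X/Y)$. Then $X=\eta e^\eta/\sinh\eta$ and $Y=\eta e^{-\eta}/\sinh\eta$, so
$$
\mu'=h(\eta):=\log\frac{\eta}{\sinh\eta}+\eta\coth\eta .
$$
We have $h(0+)=1$ and $h'(\eta)=1/\eta-\eta/\sinh^2\eta>0$. Our critical point has $\eta=\theta$. It is thus the only off-diagonal one up to symmetry, and $\mu'>1$.

A diagonal critical point has $\log X+X=\mu'>1$, so $X>1$. Its Hessian determinant $4\kappa^2(X^{-2}-1)$ is negative, so it is not a minimum. This proves the claim.

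Consequently $G(F,B)\ge2I(v)+2\kappa q^2-2\mu$. Take expectations. ∎

For positive vectors $f,g$ define
$$
\Psi(f,g)=\frac12\sum_{x,y}f_xS_{xy}g_y\log\frac{g_y\psi_x}{f_x\psi_y},
$$
and extend $\Psi$ continuously to nonnegative vectors. Note that $\Psi(g,f)=-\Psi(f,g)$.

**Lemma 3.2 (Properties of $\Psi$).** *For $f,g\ge0$, $\theta>0$ and $\alpha>0$,*
$$
\Psi(Sf,g)-\Psi(f,Sg)\ge\big(I(v)+\kappa q^2\big)\langle Sf,Sg\rangle-\kappa\langle f,g\rangle,\tag{5}
$$
$$
\Psi(e_i,g)\ge\tfrac12(Sg)_i\log(Sg)_i,\tag{6}
$$
$$
\Psi(f,g)-\Psi(f+\alpha e_i,g)\le\tfrac12\alpha(Sg)_i\Big(1+\log\frac{f_i+\alpha}{(Sg)_i}\Big).\tag{7}
$$
*The right sides of (6) and (7) are read as zero when $(Sg)_i=0$.*

*Proof.* By continuity we may assume $f,g>0$. For a vertex $x$, draw $Y$ from $T_{x\cdot}$ and set
$$
F=\frac{g_Y\psi_x}{\psi_Y(Sg)_x},\qquad B=\frac{f_Y\psi_x}{\psi_Y(Sf)_x}.
$$
Both have mean one. Expanding the definition and using the symmetry of $S$ gives
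$$
\Psi(Sf,g)-\Psi(f,Sg)=\sum_x(Sf)_x(Sg)_x\,\tfrac12\mathbb E_x[F\log F+B\log B].
$$
Stationarity of $\psi^2$ gives
$$
\sum_x(Sf)_x(Sg)_x\,\mathbb E_x[FB]=\sum_{x,y}\psi_x^2T_{xy}\frac{f_yg_y}{\psi_y^2}=\langle f,g\rangle.
$$
So (5) follows from Lemma 3.1.

With $h_y=g_y\psi_i/\psi_y$, we have $2\Psi(e_i,g)=\sum_yT_{iy}h_y\log h_y$ and $\sum_yT_{iy}h_y=(Sg)_i$. Jensen's inequality gives (6).

The left side of (7) equals
$$
-\alpha\Psi(e_i,g)+\tfrac12(Sg)_i\big[(f_i+\alpha)\log(f_i+\alpha)-f_i\log f_i\big].
$$
By convexity the bracket is at most $\alpha(1+\log(f_i+\alpha))$. Now apply (6). ∎

### 3.2 Shortening the walk

**Proposition 3.3 (Removing two steps).** *For every graph, every pair of vertices, every $k\ge2$ and every $v\in(0,1)$,*
$$
p_k\ge e^{-(k-1)I(v)}\quad\Longrightarrow\quad p_{k-2}\ge(1-v^2)\,p_k .
$$

*Proof.* Apply (5) to $f=S^{a-1}e_i$ and $g=S^{k-1-a}e_j$, and sum over $a=1,\dots,k-1$. The left sides telescope to
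$$\Psi(S^{k-1}e_i,e_j)-\Psi(e_i,S^{k-1}e_j),$$
which is at most $p_kD_k$ by (6) and antisymmetry. Hence
$$
D_k\ge(k-1)\big[I(v)+\kappa(1-v^2-p_{k-2}/p_k)\big],
$$
and the claim follows. ∎

**Proposition 3.4 (Comparison with simple random walk).** *Let $r>0$, and let $0\le t\le k$ be even.*

*(i) If $D_k\le L(k+1,r)$, then $D_t\le L(t+1,r)$.*

*(ii) If $D_k+\log2\le L(k+2,r)$, then $D_t+\log2\le L(t+2,r)$.*

*Proof.* By induction it suffices to treat $t=k-2$. Put $s=k+1$ in (i) and $s=k+2$ in (ii). We may assume $r<s-2$, since otherwise the asserted bound is infinite. Let
$$x=r/s,\qquad y=r/(s-2),\qquad v=\sqrt{xy}.$$

By (1), $I(u)/u^2$ is increasing. Thus $I(v)\ge(y/x)I(x)$, that is, $L(s,r)\le(s-2)I(v)$. Since $I(v)\le\log2$, either hypothesis gives $D_k\le(k-1)I(v)$. Proposition 3.3 then yields
$$D_{k-2}-D_k\le-\log(1-xy).$$

On the other hand, $r=2xy/(y-x)$. By (1) and the arithmetic–geometric mean inequality,
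$$
L(s-2,r)-L(s,r)=\sum_{m\ge1}\frac{xy}{m}\cdot\frac{y^{2m-1}-x^{2m-1}}{(2m-1)(y-x)}\ge\sum_{m\ge1}\frac{(xy)^m}{m}=-\log(1-xy).\qquad∎
$$

## 4 The Critical Floor

**Theorem 4.1 (Sharp threshold for the triangle inequality).** *As $k\to\infty$ through even integers,*
$$
\boxed{\,c_k=(1+o(1))\sqrt{3k\log k}.\,}
$$
*More precisely, fix $\varepsilon\in(0,1)$. For all sufficiently large even $k$:*

*(i) if $0<c\le(1-\varepsilon)\sqrt{3k\log k}$, then $d_{k,c}$ is a metric on every graph;*

*(ii) there is a graph with $4k+3$ vertices, each with at most three neighbours, on which $d_{k,c}$ violates the triangle inequality for every $c\ge(1+\varepsilon)\sqrt{3k\log k}$.*

*Proof sketch.* The full proof is in Appendix A.

**Steps 1–2 (A logarithmic gain).** We repeat the argument of Proposition 3.3 for walks whose starting and finishing times are spread over long intervals. When $D_k\asymp\sqrt{k\log k}$ and $t\asymp k$, this improves Proposition 3.4(i) by about $\frac14(k/t-1)\log k$.

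**Steps 3–4 (Concatenation).** We shorten the walks from $i$ to $j$ and from $j$ to $l$, join them, and sum over the time of passage through $j$. Let $C=(\sqrt{D_k(i,j)}+\sqrt{D_k(j,l)})^2$. The quartic term in (1) costs at most about $C^2/(4k)$. In the critical case, the two shortened walks and the sum over passage times each gain $\frac14\log k$. The cost and the gain balance at $C^2=3k\log k$.

**Step 5 (The example).** Three weakly attached vertices on a cycle attain this balance.

**Remark 4.2 (Failure on a sampled circle).** The order $\sqrt{k\log k}$ cannot be improved even for nearest-neighbour graphs. Join each of $4k$ equally spaced points on a circle to its two neighbours, with equal weights. Then $S$ is simple random walk. For even $x=o(k)$, (1) and (3) give
$$
D_k(0,2x)-4D_k(0,x)\ge x^4/k^3-\tfrac32\log k-O(1).
$$
So, for large even $k$, the triangle inequality fails once $c\ge(1+\varepsilon)\sqrt{6k\log k}$.

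It also fails at practical parameters. Take $k=58$, next to the median depth $57$ reported in [1], and the default floor $10^{-21}$. Then
$$
d_{k,c}(0,30)+d_{k,c}(30,60)=2\sqrt{-\log\big(2^{-58}\tbinom{58}{14}\big)}<6.41,\qquad d_{k,c}(0,60)>6.95 .
$$

## 5 Geometry Beyond the Threshold

Replacing the square root by the inverse of (1) repairs the triangle inequality. Put $\delta_k(i,i)=0$ and
$$
\delta_k(i,j)=I^{-1}\Big(\min\Big\{\frac{D_k(i,j)+\log2}{k+2},\ \log2\Big\}\Big)\qquad(i\ne j).
$$

**Theorem 5.1 (Entropy metric and universality).**

*(i) For every graph and every even $k\ge2$, $\delta_k$ is a metric.*

*(ii) For every finite metric space $(\mathcal X,\rho)$ of diameter less than one, there are graphs $G_k$ with vertex sets containing $\mathcal X$ such that $\delta_k\to\rho$ on $\mathcal X$ along even $k$.*

*Proof.* (i) Take distinct $i,j,l$, and put $N=k+2$, $x=\delta_k(i,j)>0$ and $y=\delta_k(j,l)>0$. We may assume $x+y<1$.

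Let $a+2$ be the least even integer that is at least $Nx/(x+y)$, and put $b=k-a$. Then $0\le a\le k$ and $b+2\ge Ny/(x+y)$. Since $L$ is nonincreasing in its first argument, Proposition 3.4(ii) gives
$$
D_a(i,j)+\log2\le L(a+2,Nx)\le\frac{Nx}{x+y}I(x+y).
$$
The same bound holds for $D_b(j,l)$ with $x$ and $y$ exchanged. Therefore
$$D_k(i,l)\le D_a(i,j)+D_b(j,l)\le NI(x+y)-2\log2,$$
and so $\delta_k(i,l)\le x+y$.

(ii) We may assume $|\mathcal X|\ge2$. Join each pair $a\neq b$ in $\mathcal X$ by its own path of length $\ell_{ab}=2\lceil k\rho(a,b)/2\rceil$. These lengths obey the triangle inequality, so they are the hop distances. Give the edge $xy$ weight $(\deg x\,\deg y)^{-1/2}$. Then $\lambda_{\max}=1$, with eigenvector $\sqrt{\deg}$.

Fix a pair and write $\ell=\ell_{ab}$, so that $\ell<k$ for large $k$. If $(k+2)\delta_k(a,b)<\ell$, Proposition 3.4(ii) would make $D_{\ell-2}(a,b)$ finite, which is impossible. Hence $\liminf\delta_k(a,b)\ge\rho(a,b)$.

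For the other direction, consider $\pm1$ walks from $0$ to $\ell$ in $k$ steps whose first $h$ and last $h$ steps are $+1$. Put $k'=k-2h$ and $\ell'=\ell-2h$. By reflection, the proportion that touch $0$ or $\ell$ at an intermediate time is at most $2((k'-\ell')/(k'+\ell'))^h$. This is below $\frac12$ for a large constant $h$ and all large $k$.

Each remaining walk gives a walk from $a$ to $b$ of weight at least $2^{-k}/|\mathcal X|$. By (3), $D_k(a,b)\le kI(\rho(a,b))+o(k)$, so $\limsup\delta_k(a,b)\le\rho(a,b)$. ∎

Let $Q_k(c)$ be the supremum of $d_{k,c}(i,l)/(d_{k,c}(i,j)+d_{k,c}(j,l))$ over all graphs and distinct vertices $i,j,l$.

**Corollary 5.2 (Exponentially small floors).** *Fix $b>0$ and let $v=I^{-1}(\min\{b,\log2\})$. Along even depths,*
$$
\lim_{k\to\infty}Q_k(bk)=\sqrt{\frac{b}{4I(v/2)}}.
$$
*For $b=\log2$ the limit is $\sqrt{\log2/\log(27/16)}$.*

*Proof.* For the lower bound, use the cycle of length $4k$ and the vertices $0,x,2x$, where $x$ is the least even integer greater than $vk/2$. By (3), the two short pairs have dissimilarity $kI(v/2)+o(k)$. The long pair has dissimilarity $bk+o(k)$ if $b<\log2$, and $\infty$ otherwise.

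For the upper bound we use two consequences of (1). First, $\sqrt I$ is convex, being the Euclidean norm of a sequence of nonnegative convex functions. Second, $I(u)/I(u/2)$ is nondecreasing, since $s\mapsto\log I(e^s)$ is convex. This ratio exceeds $4$, so the asserted limit exceeds $1$. We need therefore only consider triples that violate the triangle inequality.

In such a triple the two short sides are not truncated, and $D_k(i,l)\ge c_k\to\infty$. Put $N=k+2$ and $\zeta=\delta_k(i,l)$. Then $NI(\zeta/2)\to\infty$, and Theorem 5.1(i) with convexity gives
$$
\sqrt{D_k(i,j)}+\sqrt{D_k(j,l)}\ge2\sqrt{NI(\zeta/2)}-2=(2-o(1))\sqrt{NI(\zeta/2)}.
$$
If $\zeta<v$, use $d_{k,bk}(i,l)^2\le NI(\zeta)$ and $I(\zeta)/I(\zeta/2)\le b/I(v/2)$. If $\zeta\ge v$, use $d_{k,bk}(i,l)^2\le bN$. Both cases give the required bound. ∎

**Remark 5.3 (Size of the failure).** The limit tends to $1$ as $b\to0$, and $\max\{Q_k(c),1\}$ is nondecreasing in $c$. So exact metricity is lost at level $\sqrt{3k\log k}$, while the worst relative violation is $o(1)$ for $c=o(k)$. In particular, Theorem 4.1 does not conflict with leading-order geodesic limits.

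## 6 Related Work

**Log-diffusion distances.** Varadhan's formula [3] underlies the metric recovery results of Hashimoto, Alvarez-Melis and Jaakkola [4], HeatGeo [5] and EntroPath [1]. In those results the triangle inequality is inherited from a manifold in a limit. Our statements concern the finite matrix that is actually computed, and are uniform over graphs.

**Metrics from path ensembles.** Chebotarev's walk distances [6] and the free-energy distance of Kivimäki, Shimbo and Saerens [7] are exact metrics built from logarithms of path sums. Avrachenkov, Chebotarev and Rubanov [8] examine which graph kernels give metrics in this way. The constructions in [6, 7] sum over paths of all lengths, so concatenation does not change the horizon. The cut at an intermediate vertex in Lemma A.3 is the device behind them. The additional difficulty here is that the length is fixed.

**Inequalities between walk counts.** The closest work in method is Sağlam's [9]. He proves that $p_k^{1/k}$ is nondecreasing along each parity, more generally for nonnegative unit vectors in place of $e_i,e_j$. This settled conjectures of Blakley–Dixon and Erdős–Simonovits. His proof accounts for the relative entropies of the forward and backward steps of a conditioned walk, and the telescoping in Proposition 3.3 is a form of that accounting.

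His monotonicity theorem lengthens walks, whereas we need to shorten them. His near log-convexity theorem does bound $p_{k-2}$ from below in one of its two alternatives, but it involves $p_{k+2}$ and loses a constant factor. Our application iterates order $k$ times and cannot afford such a loss.

**Comparison with simple random walk.** Varopoulos [10] and Carne [11] bound reversible kernels from above in terms of hop distance. Peyre [12] gives a probabilistic proof using forward and backward chains. Proposition 3.4 is a comparison of the same kind, between two depths. We use Carne's Chebyshev expansion in Step 5. The function in Lemma 3.1 is the mean-field free energy of the Widom–Rowlinson model [13].

## 7 Conclusion

At large even depths, the free-energy dissimilarity is an exact squared metric on every graph up to level $(1+o(1))\sqrt{3k\log k}$, and this level cannot be raised. The numerical floor therefore determines whether the embedding step is guaranteed to receive a metric. The transform $\delta_k$ gives that guarantee at every even depth, while truncating only entries below $2^{-(k+1)}$.

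**Limitations and future work.** Theorem 4.1 is asymptotic, and we do not estimate its $o(1)$ term. Its extremal example uses weights and loops, so restricted classes of graphs may have a larger constant. A metric need not be Euclidean or close to a geodesic distance, and we claim neither. Odd depths under an aperiodicity assumption are not treated.

# Appendix

## A Proof of Theorem 4.1

Throughout, $k$ is even. Implied constants do not depend on the graph.

### A.1 Step 1: Walks of variable length

Fix a pair $i,j$, an even $t_*\ge2$ and an integer $\ell\ge1$ with $t_*+4\ell\le k$. Let $\mathcal W$ be the set of even integers in $[t_*,t_*+4\ell]$. Put
$$W(t)=\ell-\tfrac12|t-t_*-2\ell|\quad(t\in\mathcal W),$$
and $W=0$ elsewhere. With $q=1/\cosh\theta$, define
$$
Z(\theta)=\sum_tW(t)q^tp_t,\qquad \Gamma(\theta)=\log\frac{\ell}{(1-q)Z(\theta)}.
$$

**Lemma A.1 (Averaged entropy inequality).** *If $Z>0$, then*
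$$
\theta\,\Gamma'(\theta)\le\Gamma(\theta)+2+\frac kZ\sum_{t\in\mathcal W}q^tp_t.\tag{8}
$$

*Proof.* Let $J=\{2,4,\dots,2\ell\}$ and $J'=J+t_*+2\ell$. Then $W(t)$ counts the pairs $(a,b)\in J\times J'$ with $b-a=t$. For $\sigma\in\mathbb Z$ set
$$
U_\sigma=\sum_{a\in J,\ a\le\sigma}q^{-a}S^{\sigma-a}e_i,\qquad 
V_\sigma=\sum_{b\in J',\ b\ge\sigma}q^{b}S^{b-\sigma}e_j .
$$
Write $\bar t=Z^{-1}\sum_ttW(t)q^tp_t$. Apply (5) to $f=U_{\sigma-1}$ and $g=V_{\sigma+1}$, and sum over $\sigma$. Only finitely many terms are nonzero.

*Left side.* After a shift of index, the sum equals
$$
\sum_\sigma\big[\Psi(SU_{\sigma-1},V_{\sigma+1})-\Psi(U_\sigma,V_{\sigma+1})\big]
+\sum_\sigma\big[\Psi(U_{\sigma-1},V_\sigma)-\Psi(U_{\sigma-1},SV_{\sigma+1})\big].
$$
The first bracket vanishes unless $\sigma=a\in J$, where $U_a=SU_{a-1}+q^{-a}e_i$. The second vanishes unless $\sigma=b\in J'$, where $V_b=SV_{b+1}+q^be_j$. Put
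$$
\mu_a=q^{-a}(SV_{a+1})_i=\sum_{b\in J'}q^{b-a}p_{b-a},\qquad 
\nu_b=q^b(SU_{b-1})_j=\sum_{a\in J}q^{b-a}p_{b-a}.
$$
Entries of powers of $S$ are at most one, so $(U_a)_i\le q^{-a}/(1-q)$ and $(V_b)_j\le q^b/(1-q)$. By (7) and antisymmetry, the left side is at most
$$
\frac12\sum_{a\in J}\mu_a\big[1+2za-\log((1-q)\mu_a)\big]+\frac12\sum_{b\in J'}\nu_b\big[1-2zb-\log((1-q)\nu_b)\big].
$$
Both $(\mu_a)$ and $(\nu_b)$ have $\ell$ terms with sum $Z$, and $\sum b\nu_b-\sum a\mu_a=Z\bar t$. By Jensen's inequality, the last display is at most $Z(\Gamma+1-z\bar t)$.

*Right side.* A pair $(a,b)$ contributes for $b-a-1$ values of $\sigma$. Hence
$$
\sum_\sigma\langle SU_{\sigma-1},SV_{\sigma+1}\rangle=\sum_t(t-1)W(t)q^tp_t,
$$
$$
\sum_\sigma\langle U_{\sigma-1},V_{\sigma+1}\rangle=q^2\sum_t(t+1)W(t+2)q^tp_t .
$$
The difference $(t+1)W(t+2)-(t-1)W(t)$ vanishes outside $\mathcal W$, and is at most $t+1+2\ell\le2k$ on $\mathcal W$. Since $\kappa q^2\le\frac12$, the right side is at least
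$$I(v)Z(\bar t-1)-k\sum_{t\in\mathcal W}q^tp_t.$$

Compare the two sides, using $I(v)+z=\theta v$ and $I(v)\le1$. This bounds $\theta v\bar t$ by the right side of (8). Finally, $dz/d\theta=v$ and $1-q$ increases with $\theta$, so $\Gamma'\le v\bar t$. ∎

### A.2 Step 2: The logarithmic gain

**Lemma A.2 (Refined comparison).** *Fix $\eta,\epsilon\in(0,1)$, and let $k$ be sufficiently large in terms of them. Suppose that $i\ne j$ and*
$$
D_k=L(k+1,r)\in\big[\eta\sqrt{k\log k},\ \eta^{-1}\sqrt{k\log k}\big].
$$
*Then, for all even $t\in[\eta k,k]$,*
$$
D_t\le L(t+1,r)-\Big(\frac14\Big(\frac kt-1\Big)-\epsilon\Big)\log k .
$$

*Proof.* Suppose the bound fails at $t=t_*$ along a sequence of graphs with $k\to\infty$. Note that $r\asymp k^{3/4}(\log k)^{1/4}$.

By (4) and Proposition 3.4(i), for even $t\in[t_*,k]$ we can write $D_t=L(t+1,r_t)$, where $r_t>0$ is nondecreasing in $t$ and $r_k=r$. Put $r_*=r_{t_*}$. Then
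$$
e^{-L(t+1,r)}\le p_t\le e^{-L(t+1,r_*)}\qquad(t\in[t_*,k]\text{ even}).\tag{9}
$$
The assumed failure reads
$$
0\le L(t_*+1,r)-L(t_*+1,r_*)<\big(\tfrac14(k/t_*-1)-\epsilon\big)\log k .
$$
In particular $k/t_*>1+4\epsilon$ and $r_*\sim r$. Pass to a subsequence with $t_*/k\to x_*\in[\eta,1)$. By (2),
$$
r-r_*\le\Big(\frac{1-x_*}4-\epsilon x_*+o(1)\Big)\frac{k\log k}{r}.\tag{10}
$$

Fix $x_*<x_1<x_2<1$, and use Lemma A.1 with $\ell=\lfloor(k-t_*)/4\rfloor\asymp k$. Define $\theta_m$ by $\tanh\theta_m=r/(x_mk)$. The estimates below are uniform for $\theta\in[\theta_2,\theta_1]$.

For $\rho\in\{r_*,r\}$, the function $s\mapsto L(s,\rho)+zs$ has minimum value $\theta\rho$, attained at $s=\rho/v$. This point lies within $o(k)$ of $[x_1k,x_2k]$, where $W\asymp k$ on even integers. On $[t_*,k+1]$ the second derivative is of order $w^{-2}$, where $w=k^{3/2}/r$ satisfies $1\ll w\ll k$. Comparison with Gaussian sums gives
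$$
\sum_tW(t)q^te^{-L(t+1,\rho)}\asymp kw\,e^{-\theta\rho}.\tag{11}
$$
Moreover, $(1-q)w\asymp r/\sqrt k=k^{1/4+o(1)}$. Together with (9), this yields
$$
\theta r_*-o(\log k)\le\Gamma(\theta)+\tfrac14\log k\le\theta r+o(\log k).\tag{12}
$$

Next we show that the last term of (8) is bounded. Fix a small constant $\tau>0$. The indices with $W(t)\ge\tau k$ contribute at most $1/\tau$. The other indices are at distance of order $k$ from $r_*/v$. By (9) and (11), for some constant $\tau'>0$ they contribute at most
$$
k^{O(1)}\exp\big(\theta(r-r_*)-\tau'r^2/k\big).
$$
This is $o(1)$, because $\theta(r-r_*)=O(\log k)$ by (10).

Thus $\theta\Gamma'\le\Gamma+C_0$ for a constant $C_0$, so $(\Gamma+C_0)/\theta$ is nonincreasing on $[\theta_2,\theta_1]$. Use the lower bound in (12) at $\theta_1$ and the upper bound at $\theta_2$. Since $1/\theta_m\sim x_mk/r$, we obtain
$$
r-r_*\ge\Big(\frac{x_2-x_1}{4}-o(1)\Big)\frac{k\log k}r .
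$$
This contradicts (10) when $x_1$ and $x_2$ are close enough to $x_*$ and $1$. ∎

### A.3 Step 3: Summing over the passage time

**Lemma A.3 (Concatenation).** *Let $i,j,l$ be distinct. Suppose that $0\le f(a)\le(S^a)_{ij}$ and $0\le g(b)\le(S^b)_{jl}$ for all even $a,b\in[0,k]$, and that $g$ is nondecreasing. With $g(-2)=0$,*
$$
(S^k)_{il}\ge\Sigma(f,g):=\sum_{b=0,2,\dots,k}f(k-b)\big(g(b)-g(b-2)\big).
$$

*Proof.* All indices are even. Let $\phi_a$ be the total weight of the $a$-step walks from $i$ that are at $j$ at time $a$ and at no earlier even time. Then
$$(S^t)_{ij}=\sum_{a\le t}\phi_a(S^{t-a})_{jj}\le\sum_{a\le t}\phi_a.$$
Therefore
$$
(S^k)_{il}\ge\sum_{a\le k}\phi_a\,g(k-a)=\sum_{b\le k}\big(g(b)-g(b-2)\big)\sum_{a\le k-b}\phi_a\ge\Sigma(f,g).\qquad∎
$$

### A.4 Step 4: Proof of part (i)

Put $C_*=\sqrt{3k\log k}$. If (i) fails, then along a sequence $k\to\infty$ there are graphs and distinct vertices $i,j,l$ such that
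$$
E_1=D_k(i,j),\qquad E_2=D_k(j,l),\qquad C=(\sqrt{E_1}+\sqrt{E_2})^2
$$
satisfy $C\le(1-\varepsilon)C_*$ and $D_k(i,l)>C$. By symmetry and (4), we may assume $E_1\ge E_2\ge\log2$.

Define $r_1,r_2$ by $E_m=L(k+1,r_m)$, and put
$$
r=r_1+r_2,\qquad \alpha=r_1/r\ge\tfrac12,\qquad \beta=r_2/r,\qquad X=\alpha\beta C .
$$
Then $C\sim r^2/(2k)$ and $X\sim\sqrt{E_1E_2}$. Expanding (1), and using $r^6/k^5=o(1)$, gives
$$
C=\frac{r^2}{2(k+1)}+(\alpha^3+\beta^3)\frac{r^4}{12(k+1)^3}+o(1).
$$
Since $1-\alpha^3-\beta^3=3\alpha\beta$, it follows that
$$
L(k+1,r)=C+XC/k+o(1).\tag{13}
$$
By Proposition 3.4(i), Lemma A.3 applies to
$$f(a)=e^{-L(a+1,r_1)},\qquad g(b)=e^{-L(b+1,r_2)}.$$
After passing to a subsequence, one of the following three cases holds.

**Case 1: $X$ is bounded.** Then $E_1$ and $E_2$ are bounded, and we may assume $E_m\to u_m^2$ with $u_m>0$. The formulas for $f$ and $g$ define distribution functions of independent random even integers $\tau_1,\tau_2\ge0$, and $\Sigma(f,g)=\mathbb P(\tau_1+\tau_2\le k)$.

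The variable $\tau_m/k$ converges in law to $Y_m$, where $\mathbb P(Y_m\le s)=e^{-u_m^2/s}$. These laws have positive densities on $(0,\infty)$, so
$$
\lim\Sigma(f,g)=\mathbb P(Y_1+Y_2\le1)>\prod_{m=1}^2\mathbb P\Big(Y_m\le\frac{u_m}{u_1+u_2}\Big)=e^{-(u_1+u_2)^2}=\lim e^{-C}.
$$
This contradicts $D_k(i,l)>C$.

**An estimate for $X\to\infty$.** Restrict the sum $\Sigma(f,g)$ to the even $b$ with
$$
b+1=\beta(k+2)+u,\qquad |u|\le w:=\beta k/\sqrt X .
$$
Here $w=o(\beta k)$. Also $w\to\infty$, since $\beta\gtrsim C^{-1/2}$ gives $w\gtrsim kC^{-3/4}$.

Consider the function
$$
u\mapsto L(\alpha(k+2)-u,r_1)+L(\beta(k+2)+u,r_2).
$$
At $u=0$ it equals $L(k+2,r)\le L(k+1,r)$, and its derivative vanishes. By (2), its second derivative on $|u|\le w$ is $O(C/(\beta k^2))=O(w^{-2})$. Hence, on this range,
$$f(k-b)g(b)\gtrsim e^{-L(k+1,r)}.$$
By (2) again,
$$1-\frac{g(b-2)}{g(b)}\ge \frac{r_2^2}{(b+1)^2}\asymp \frac Ck.$$
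There are order $w$ terms, and $wC/k\asymp\sqrt X$. With (13), we obtain
$$
D_k(i,l)\le C+XC/k-\tfrac12\log X+O(1).\tag{14}
$$

**Case 2: $X\to\infty$ and $X\le C_*/13$.** The function $x/\log x$ is increasing for $x\ge e$. Thus
$$
\frac{XC}{k\log X}\le\frac{C_*^2}{13k\log(C_*/13)}\longrightarrow\frac6{13}<\frac12 .
$$
So (14) gives $D_k(i,l)<C$ for large $k$, a contradiction.

**Case 3: $X>C_*/13$.** Now $\beta>1/13$, and $E_1,E_2,X$ are all of order $\sqrt{k\log k}$. Fix $\epsilon>0$. For even $t\in[k/20,k]$ define
$$
\tilde f(t)=f(t)\,k^{(k/t-1)/4-\epsilon},\qquad \tilde g(t)=g(t)\,k^{(k/t-1)/4-\epsilon},
$$
and set both to zero for smaller $t$. By Lemma A.2, for large $k$ they are still lower bounds for the two kernel entries.

On $[k/20,k]$, the increments of $\log g$ are of order $C/k$, and the extra factor changes them by only $O(\log k/k)$. So $\tilde g$ is nondecreasing, with relative increments of order $C/k$ on the range of $b$ used for (14).

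We may therefore repeat that estimate for $\Sigma(\tilde f,\tilde g)$. On the same range, $b/k=\beta+o(1)$, so
$$
D_k(i,l)\le C+\frac{XC}k-\frac12\log X-\Big[\frac14\Big(\frac1\alpha+\frac1\beta-2\Big)-2\epsilon-o(1)\Big]\log k .
$$
Now use $X\le C/4$, $\log X\sim\frac12\log k$ and $1/\alpha+1/\beta\ge4$. They give
$$
D_k(i,l)-C\le\Big(\frac34(1-\varepsilon)^2-\frac34+2\epsilon+o(1)\Big)\log k .
$$
For small enough $\epsilon$ the right side is eventually negative. This contradiction proves (i). ∎

### A.5 Step 5: Proof of part (ii)

**Construction.** Choose an even integer $x$ with
$$
2x^2/k\sim(1+\varepsilon/2)\sqrt{3k\log k},
$$
and put $\gamma=k^{-1/4}/\log k$. Take the cycle $\mathbb Z/4k\mathbb Z$ with unit conductances. Attach new vertices $i,j,l$ to the sites $0,x,2x$ by edges of conductance $\gamma$, and give each new vertex a loop of conductance $1/\gamma$.

Write $\omega_{ab}$ for the conductances and $\omega_a=\sum_b\omega_{ab}$. Set $A_{ab}=\omega_{ab}/\sqrt{\omega_a\omega_b}$. Then
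$$\lambda_{\max}=1,\qquad \psi_a\propto\sqrt{\omega_a},\qquad T_{ab}=\omega_{ab}/\omega_a.$$
Since $\omega_i=\omega_j=\omega_l$, the matrices $S^k$ and $T^k$ agree on $\{i,j,l\}$.

**The long side.** We recall Carne's argument [11]. The identity $\cos^k\varphi=\mathbb E\cos(\xi_k\varphi)$ gives $S^k=\mathbb E\,\mathcal T_{|\xi_k|}(S)$, where $\mathcal T_m$ is the Chebyshev polynomial of degree $m$. The matrix $\mathcal T_m(S)$ has norm at most one, and its $(i,l)$ entry vanishes for $m<2x$. Hence
$$(S^k)_{il}\le2\,\mathbb P(\xi_k\ge2x).$$
Successive terms of this binomial tail have ratio at most $1-2x/k$. By (3), the tail is $O(\sqrt k/x)\,e^{-L(k,2x)}$. Since $x=k^{3/4+o(1)}$,
$$
D_k(i,l)\ge L(k,2x)+\big(\tfrac14-o(1)\big)\log k.\tag{15}
$$

**The short sides.** Let $t\in[k/2,k]$ be even, and put $m=\lceil1/\gamma\rceil$. We claim that, for large $k$, at least half of the $\pm1$ paths from $0$ to $x$ in $t$ steps visit each of $0,x,2x$ at most $m$ times.

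The uniform law on these paths is the law of the walk with mean step $x/t$, conditioned to end at $x$. The conditioning event is a most likely value of a binomial variable, so it has probability at least $1/(t+1)$. The unconditioned walk has return probability $1-x/t$. It therefore visits a given site more than $m$ times with probability at most $(1-x/t)^m\le k^{-2}$. A union bound proves the claim.

Under $T$, each such path has probability at least $2^{-t}(1+\gamma/2)^{-3m}\gtrsim2^{-t}$. By (3), the probability of going from $0$ to $x$ in $t$ steps without leaving the cycle is thus at least a constant times $k^{-1/2}e^{-L(t,x)}$.

Now let $h=\sqrt k/\log k$. For even $a,b\in[0,h]$, consider the following walks. They stay at $i$ for $a$ steps, move to $0$, travel on the cycle to $x$ in $t=k-2-a-b$ steps, move to $j$, and stay there for $b$ steps. These sets of walks are disjoint. Moreover:

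- the two waiting periods have probability $(1+\gamma^2)^{-a-b}=1-o(1)$;
- the two connecting steps have probabilities of order $\gamma^2$ and $\gamma$;
- by (2), $L(t,x)-L(k,x)=O(hx^2/k^2)=o(1)$.

Summing over $a$ and $b$ gives
$$
(S^k)_{ij}\gtrsim h^2\gamma^3k^{-1/2}e^{-L(k,x)}=k^{-1/4-o(1)}e^{-L(k,x)}.
$$
The same argument applies to $j,l$. Consequently
$$
C:=\big(\sqrt{D_k(i,j)}+\sqrt{D_k(j,l)}\big)^2\le4L(k,x)+(1+o(1))\log k.\tag{16}
$$

**Combining.** By (1),
$$L(k,2x)-4L(k,x)\ge x^4/k^3\sim\tfrac34(1+\varepsilon/2)^2\log k.$$
So (15) and (16) give $D_k(i,l)>C$ for large $k$. Also, (16) gives $C\le(1+\varepsilon/2+o(1))\sqrt{3k\log k}$. For every $c\ge(1+\varepsilon)\sqrt{3k\log k}$, we conclude that
$$
d_{k,c}(i,l)>\sqrt C\ge d_{k,c}(i,j)+d_{k,c}(j,l).\qquad∎
$$
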